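# CONVERGENCE TO FAUSTMANN CYCLES IN THE DISCOUNTED FOREST MANAGEMENT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Mitra–Wan forest with any number of age classes, a strictly concave utility and an arbitrary discount factor. We prove that every optimal program converges to a cycle in which all trees are cut at the Faustmann age, provided that timber growth is concave once it starts, the Faustmann rotation is a whole number of periods, and relative risk aversion is at most one. This is a special case of an explicit sufficient condition relating growth, discounting and risk aversion. For more general utilities we prove convergence when the Faustmann age is unique and is either the first productive age or the age at which growth stops. We also treat forests with several species whose timber is sold in one market.

**AMS Subject Classification:** 49J99, 91B62, 91B76.

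**Keywords:** Discounting, Faustmann cycle, forest management, infinite horizon, turnpike property.

## 1 Introduction and the main results

Optimal programs for forest management problems exist under very weak assumptions [15]. Their long-run behavior is much less well understood. Without discounting, a strictly concave utility drives the forest to a normal forest, that is, to a uniform distribution of ages [7, 9]. Mitra and Wan [8] found that this can fail under discounting. Salo and Tahvonen [12, 13] showed that the normal forest is then surrounded by a continuum of optimal cycles, in which every tree is cut at the Faustmann age. The question is whether these cycles attract all optimal programs.

Global convergence is known for two age classes [4, 12, 14]. It is also known for models in which only mature trees can be cut and mature trees do not grow, either with one species [10] or with several species and additively separable benefits [3]. General turnpike theorems need a discount rate which is small relative to the curvature of the problem [2, 11], and concavity alone does not exclude chaos [1]. For a continuous-time model, Heaps [6] obtains convergence to a normal forest under boundedness conditions; see also [5]. That conclusion is false in discrete time. We know of no earlier global convergence theorem for the discrete-time model which allows growing trees, any number of age classes and any discount factor. We prove such theorems here.

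Let $S>0$, $\delta\in(0,1)$ and $0\le f_1\le\dots\le f_n$ with $f_n>0$. Here $S$ is the total area and $f_a$ is the timber on a unit area of age $a$. The set of ages is either $\mathcal A=\{1,\dots,n\}$, in which case trees of age $n$ must be cut, or $\mathcal A=\{1,2,\dots\}$, in which case $f_a=f_n$ for $a>n$.

A *program* consists of areas $x_a(t)$ and harvests $u_a(t)\in[0,x_a(t)]$, for $a\in\mathcal A$ and $t=0,1,\dots$, such that

$$\sum_a x_a(t)=S,\qquad x_1(t+1)=\sum_a u_a(t),\qquad x_{a+1}(t+1)=x_a(t)-u_a(t).$$

Put $c_t=\sum_a f_au_a(t)$. A program is *optimal* if $\sum_{t\ge0}\delta^tU(c_t)$ is finite and is maximal among programs with the same initial state.

The utility $U:[0,\infty)\to[-\infty,\infty)$ is continuous. On $(0,\infty)$ it is finite, strictly concave and continuously differentiable, with $U'>0$. For $\eta>0$ we say that *$U$ has risk aversion at most $\eta$* if $c^\eta U'(c)$ is nondecreasing. For twice differentiable $U$ this means $-cU''(c)/U'(c)\le\eta$. The case $\eta=1$ includes $\log c$ and $c^\alpha$ with $0<\alpha<1$.

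Put $v_a=f_a/(\delta^{-a}-1)$. Throughout the paper we assume the following.

**(A1)** The maximum of $v_a$ over $\mathcal A$ is attained at a single age $m$, the *Faustmann age*.

**(A2)** Either $U(0)$ is finite, or $U$ has risk aversion at most $\eta$ for some $\eta>0$.

A *Faustmann cycle* is a program in which no tree is older than $m$ and exactly the trees of age $m$ are cut. It is $m$-periodic. A program has the *cyclic turnpike property* if

$$\sum_{t=0}^\infty\sum_{a\ne m}u_a(t)<\infty \tag{1.1}$$

and there is a Faustmann cycle $\hat x$ such that $\sum_a|x_a(t)-\hat x_a(t)|\to0$ as $t\to\infty$.

Set

$$r=-\log\delta,\qquad \beta=\delta^m,\qquad F_a=f_a/f_m,\qquad \omega_a=\beta+(1-\beta)F_a .$$

**Theorem 1.1.** *Let $U$ have risk aversion at most $\eta$. Assume that every $a\le n$ with $f_a>0$ satisfies*

$$\eta(\omega_a-1)+(1-\eta)\log\omega_a\le r(a-m)\qquad\text{if }\eta\le1, \tag{1.2}$$

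$$\Big(\frac{(1-\beta)F_a}{1-\delta^a}\Big)^{\eta-1}\le \eta-(\eta-1)\delta^{a-m}\qquad\text{if }\eta>1. \tag{1.3}$$

*Then every optimal program has the cyclic turnpike property.*

At $\eta=0$, inequality (1.2) reduces to $v_a\le v_m$, the definition of the Faustmann age. If the positive terms of $\{f_a\}$ form a concave sequence, then the left side of (1.2) is concave in $a$, so it suffices to check $a=m\pm1$.

The main application is to concave growth. A *concave growth curve* is a nondecreasing function $f:[0,\infty)\to[0,\infty)$ which vanishes on some interval $[0,a_0)$ and is concave on $[a_0,\infty)$. Its *Faustmann rotation* is a real number $\tau>0$ which maximizes $v(a)=f(a)/(\delta^{-a}-1)$ over all real $a>0$.

**Corollary 1.2.** *Let $f_a=f(a)$ for $a\le n$, where $f$ is a concave growth curve whose Faustmann rotation is an integer $m\le n$. Let $U$ have risk aversion at most one. Then (A1) holds and every optimal program has the cyclic turnpike property.*

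Thus, for any concave growth curve, any interest rate and any such utility, convergence holds whenever the length of a period divides the Faustmann rotation.

The next result needs nothing from $U$ beyond the standing assumptions, and no concavity of growth.

**Theorem 1.3.** *Assume that $f_m=f_n$, or that $f_a=0$ for all $a<m$. Then every optimal program has the cyclic turnpike property.*

If the Faustmann rotation is not an integer, (1.2) may fail, because two neighboring ages can be almost equally profitable. We do not settle exact convergence in that case, nor for all concave growth curves when $\eta>1$. In the first case we can bound the long-run deviation by the loss caused by rounding the rotation.

**Theorem 1.4.** *Let $f_a=f(a)$ for $a\le n$, where $f$ is a concave growth curve with Faustmann rotation $\tau$. Let $U$ have risk aversion at most one. Assume that $\varepsilon=v(\tau)/v_m-1$ does not exceed $(1-\delta^\tau)/8$. Then every optimal program satisfies*

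$$\limsup_{T\to\infty}\ \frac{\sum_{t\le T}\sum_{a:f_a>0}u_a(t)\big(\sqrt{f_a/f(\tau)}-1\big)^2}{\sum_{t\le T}\sum_{a:f_a>0}u_a(t)}\le\frac{36\,\varepsilon}{\delta^m(1-\delta^\tau)} .$$

The use of supporting prices to prove stability goes back to [2, 11], and comparison with a periodic rotation is used in [3]. Our proofs sum the changes in the shadow price of bare land in two ways: along dates $m$ periods apart, and along the actual cutting dates of each piece of land. Both sums telescope, and comparing them bounds the area cut at ages other than $m$. No assumption is made on the order in which the trees are cut.

Section 2 develops this argument. Theorem 1.1 and Corollary 1.2 are proved in Section 3, and Theorems 1.3 and 1.4 in Sections 4 and 5. Section 6 deals with the multiple species forest of [3, 15].

## 2 Auxiliary results

Fix an optimal program and put $p_t=U'(c_t)$, where $U'(0)=U'(0+)\le\infty$. We use the convention $\infty\cdot0=0$.

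We regard the land as a measure space of mass $S$, each point of which has an initial age and a sequence of cutting dates. To obtain this representation, let a point of age $a$ at date $t$ be cut with probability $u_a(t)/x_a(t)$. Conversely, any measurable choice of cutting dates which keeps all ages in $\mathcal A$ defines a program.

For $P\ge0$ put

$$\ell_a(P)=\delta^{a-m}\big(\beta+(1-\beta)F_aP\big)=\delta^a+(1-\delta^a)\frac{v_a}{v_m}P,\qquad z(P)=\ell_m(P)=\beta+(1-\beta)P .$$

By (A1),

$$\ell_a(1)<1\quad\text{for all }a\ne m. \tag{2.1}$$

**Lemma 2.1.** *There is a sequence $\{\lambda_t\}_{t=0}^\infty$ such that the following properties hold, where $P_t=p_t/\lambda_t$.*

*(a) The numbers $\lambda_t$, $t\ge0$, and $p_t$, $t\ge m$, lie in a bounded interval $[\underline p,\bar p]$, where $\underline p=U'(Sf_n)>0$.*

*(b) If $t\ge m$, $a\in\mathcal A$ and $a\le t$, then $\lambda_{t-a}\ge\lambda_t\ell_a(P_t)$, with equality when $u_a(t)>0$.*

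*(c) Almost every point of the land yields timber infinitely often.*

*Proof.* There are $K>0$ and $\gamma>1$ such that

$$c^\gamma U'(c)\le K,\qquad cU'(c/2)\le K(1+|U(c)|)\qquad\text{for }0<c\le Sf_n. \tag{2.2}$$

If $U(0)$ is finite, this follows from $cU'(c)\le U(c)-U(0)$. Otherwise (A2) shows that $c^\gamma U'(c)$ is nondecreasing for some $\gamma>1$. Then $U'(c/2)\le2^\gamma U'(c)$, and for $c\le1/2$ we have $U(1)-U(c)\ge cU'(2c)\ge2^{-\gamma}cU'(c)$. This gives (2.2).

The numbers $U(c_t)$ are bounded above and the program has finite value, so $\sum\delta^t|U(c_t)|<\infty$. By (2.2), $\sum\delta^tp_tc_t<\infty$.

Let $\{c'_t\}$ be the yields of another program with the same initial state. As $\theta$ decreases from $1/2$ to $0$, the quotient

$$\theta^{-1}\big[U(c_t+\theta(c_t'-c_t))-U(c_t)\big]$$

increases to $p_t(c_t'-c_t)$. By (2.2) it is at least $-K(1+|U(c_t)|)$. Convex combinations of programs are programs, so optimality and monotone convergence give

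$$\sum_t\delta^tp_tc_t'\le\sum_t\delta^tp_tc_t. \tag{2.3}$$

Define

$$\Lambda_s=\sup\sum_{j\ge1}\delta^{t_j}p_{t_j}f_{t_j-t_{j-1}},\qquad \lambda_s=\frac{\Lambda_s}{\delta^sv_m},$$

where the supremum is over sequences $s=t_0<t_1<\dots$ with differences in $\mathcal A$. Apply (2.3) to programs which agree with the given one before date $s$, cut all the land at $s$, and then follow one such sequence. We obtain

$$S\Lambda_s\le\sum_{t\ge s}\delta^tp_tc_t<\infty. \tag{2.4}$$

The sequence $t_j=s+jm$ shows that $\lambda_s\ge\underline p$. By definition,

$$\Lambda_{t-a}\ge\delta^tp_tf_a+\Lambda_t\qquad(a\in\mathcal A,\ a\le t). \tag{2.5}$$

This is the inequality in (b). It also gives $\lambda_{t+1}\le\lambda_t/\delta$ for $t\ge0$ and $p_t\le\lambda_{t-m}/(1-\beta)$ for $t\ge m$.

By (2.2), $p_tc_t\le K^{1/\gamma}p_t^{1-1/\gamma}$. Hence (2.4) shows that for all $s\ge m$,

$$\lambda_s\le K_1\sum_{j\ge0}\delta^j\big(\delta^{-j}\lambda_{s-m}\big)^{1-1/\gamma}=K_2\lambda_{s-m}^{1-1/\gamma},$$

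where $K_1,K_2$ do not depend on $s$. By induction, $\lambda_s\le\max\{\lambda_0,\dots,\lambda_{m-1},K_2^\gamma\}$. This proves (a).

Value timber cut at date $t$ at the price $\delta^tp_t$. Almost every point which is cut at date $s$ earns exactly $\Lambda_s$ after that date. Otherwise we could change the later cutting dates on a set of positive measure and contradict (2.3). Applying this at two consecutive cutting dates gives equality in (2.5) whenever $u_a(t)>0$, which proves (b).

The points which are never cut earn nothing, so by (2.3) they form a null set. Since $\Lambda_s>0$ for all $s$, (c) follows. Lemma 2.1 is proved. □

Let $\kappa$ be a real number. Let $q=0$, or let $q=1/\eta$ if $U$ has risk aversion at most $\eta$. For $y,P>0$ define

$$G(y)=\int_1^y\xi^{\kappa-1}d\xi,\qquad g(P)=\int_1^{z(P)}(P/\xi)^q\,\xi^{\kappa-1}d\xi .$$

We write $\sum^T$ for a sum over all pairs $(t,a)$ with $m\le t\le T$, $a\in\mathcal A$ and $a\le t$. The omitted harvests with $a>t$ are those of the initial trees, and their total area is at most $S$.

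**Lemma 2.2.** *There is a constant $M$ such that for all $T\ge m$,*

$$\sum\nolimits^T\lambda_t^\kappa u_a(t)F_a\,g(P_t)\le M, \tag{2.6}$$

$$\Big|\sum\nolimits^T\lambda_t^\kappa u_a(t)\,G(\ell_a(P_t))\Big|\le M. \tag{2.7}$$

*Proof.* For $\zeta\ge\underline p$ let $C(\zeta)$ be the maximizer of $U(c)-\zeta c$ over $c\ge0$. Then $C(p_t)=c_t$ for $t\ge m$. By the choice of $q$, the function $\zeta^qC(\zeta)$ is nonincreasing. Therefore

$$C(\zeta)\ge c_t(p_t/\zeta)^q\ \text{ if }\zeta\le p_t,\qquad C(\zeta)\le c_t(p_t/\zeta)^q\ \text{ if }\zeta\ge p_t. \tag{2.8}$$

The function $\Phi(\lambda)=\int_{\underline p}^\lambda C(\zeta)\zeta^{\kappa-1}d\zeta$ is nondecreasing. Let $t\ge m$. The number $\lambda_tz(P_t)$ lies between $\lambda_t$ and $p_t$, and by Lemma 2.1(b) it is at most $\lambda_{t-m}$. Hence

$$\Phi(\lambda_{t-m})-\Phi(\lambda_t)\ge\int_{\lambda_t}^{\lambda_tz(P_t)}C(\zeta)\zeta^{\kappa-1}d\zeta\ge\lambda_t^\kappa c_t\,g(P_t).$$

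The last step uses the first inequality in (2.8) if $P_t\ge1$. If $P_t<1$, it uses the second, and the integral has reversed orientation.

Sum over $m\le t\le T$. The left side telescopes and is bounded by Lemma 2.1(a). On the right side $c_t=f_m\sum_aF_au_a(t)$, and the initial trees contribute a bounded amount. This proves (2.6).

By Lemma 2.1(b), each term in (2.7) equals $u_a(t)[G(\lambda_{t-a})-G(\lambda_t)]$. These differences telescope along the cutting dates of each point of the land. Hence the absolute value of the sum is at most $2S\sup_t|G(\lambda_t)|$. Lemma 2.2 is proved. □

Define

$$D_a(P)=F_a\,g(P)-G(\ell_a(P)).$$

Since $g(1)=0$, it follows from (2.1) that

$$D_a(1)>0\quad\text{for all }a\ne m. \tag{2.9}$$

**Lemma 2.3.** *Assume that for some $\kappa$ and $q$ as above, $D_a(P)>0$ for all $P>0$ and all $a\le n$ with $a\ne m$ and $f_a>0$. Then the program has the cyclic turnpike property.*

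*Proof.* Since $z(P)$ lies between $1$ and $P$, we have $g(P)\ge G(z(P))$, that is, $D_m\ge0$. If $f_a=0$, then $D_a=-G(\delta^a)>0$. If $a>n$, then $D_a>D_n\ge0$. Thus $D_a>0$ on $(0,\infty)$ for every $a\ne m$.

By Lemma 2.1(a), the numbers $P_t$, $t\ge m$, lie in a compact subset of $(0,\infty)$. On this set $\ell_a\to0$ uniformly as $a\to\infty$. If a harvest $u_a(t)$ occurring in $\sum^T$ is positive, then $\ell_a(P_t)\ge\underline p/\bar p$ by Lemma 2.1(b). Hence only finitely many ages occur, independently of $T$.

Consequently there is $d>0$ such that $\lambda_t^\kappa D_a(P_t)\ge d$ for all these positive harvests with $a\ne m$. By Lemma 2.2,

$$\sum\nolimits^T\lambda_t^\kappa u_a(t)D_a(P_t)\le2M\quad\text{for all }T.$$

This proves (1.1).

Put $y_t=\sum_au_a(t)$. By Lemma 2.1(c) we also have $y_t=\sum_au_a(t+a)$. Hence

$$y_{t+m}-y_t=\sum_{a\ne m}\big[u_a(t+m)-u_a(t+a)\big].$$

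These differences are absolutely summable by (1.1). Thus $y_t-\hat y_t\to0$ for some $m$-periodic sequence $\{\hat y_t\}_{t\in\mathbb Z}$.

For $a\le m$, (1.1) gives $x_a(t)-y_{t-a}\to0$. Every tree is eventually cut, so

$$\sum_{a>m}x_a(t)\le\sum_{s\ge t}\sum_{a>m}u_a(s)\to0 .$$

In particular, $\hat y_1+\dots+\hat y_m=S$. The required Faustmann cycle is $\hat x_a(t)=\hat y_{t-a}$, $a\le m$. Lemma 2.3 is proved. □

## 3 Proofs of Theorem 1.1 and Corollary 1.2

Take $q=1/\eta$. Fix $a\le n$ with $a\ne m$ and $f_a>0$, and write $F=F_a$ and $z=z(P)$. By (2.9) and Lemma 2.3, it suffices to show that $D_a(P)>0$ for all positive $P\ne1$.

*The case $\eta\le1$.* Take $\kappa=0$, so that $G=\log$. By strict convexity, $z^{-q}<\beta+(1-\beta)P^{-q}$. Therefore

$$g(P)=\eta P^q(1-z^{-q})>\eta(1-\beta)(P^q-1). \tag{3.1}$$

Put $W=\beta+(1-\beta)FP^q$. Since $q\ge1$, the power mean inequality with weights $\beta/\omega_a$ and $(1-\beta)F/\omega_a$ gives

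$$\frac{\beta+(1-\beta)FP}{\omega_a}\le\Big(\frac W{\omega_a}\Big)^\eta .$$

Using this, (1.2) and $\log W\le W-1$, we obtain

$$\begin{aligned}\log\ell_a(P)&\le-r(a-m)+(1-\eta)\log\omega_a+\eta\log W\\&\le\eta(W-\omega_a)=\eta(1-\beta)F(P^q-1).\end{aligned}$$

Together with (3.1) this gives $D_a(P)>0$.

*The case $\eta>1$.* Take $\kappa=1$, so that $G(y)=y-1$. By strict concavity, $z^{1-q}>\beta+(1-\beta)P^{1-q}$. Therefore

$$g(P)=P^q\,\frac{z^{1-q}-1}{1-q}>(1-\beta)\frac{\eta(P-P^q)}{\eta-1}.$$

Put $B=\eta-(\eta-1)\delta^{a-m}$, which is positive by (1.3). Then

$$D_a(P)>1-\delta^a+(1-\beta)F\,\frac{BP-\eta P^{1/\eta}}{\eta-1}.$$

The weighted arithmetic-geometric mean inequality gives $\eta P^{1/\eta}\le BP+(\eta-1)B^{-1/(\eta-1)}$. Hence, by (1.3),

$$D_a(P)>1-\delta^a-(1-\beta)FB^{-1/(\eta-1)}\ge0 .$$

Theorem 1.1 is proved. □

Now let $f$ be a concave growth curve with Faustmann rotation $\tau$. The differentiable function $v(\tau)(\delta^{-a}-1)$ majorizes $f$ and agrees with it at $\tau$. Its derivative there is $rf(\tau)/(1-\delta^\tau)$. This number is at least the right derivative of $f$ at $\tau$ and, if $\tau>a_0$, at most the left derivative. By concavity,

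$$(1-\delta^\tau)\Big(\frac{f(a)}{f(\tau)}-1\Big)\le r(a-\tau)\qquad\text{for all }a\ge a_0. \tag{3.2}$$

When $\tau=m$, this says that $\omega_a-1\le r(a-m)$ whenever $f_a>0$, which is (1.2) with $\eta=1$. For $a\ne m$ it also gives $\omega_a<e^{r(a-m)}$, that is, $v_a<v_m$. Thus (A1) holds and Theorem 1.1 applies. Corollary 1.2 is proved. □

## 4 Proof of Theorem 1.3

Take $q=0$, so that $g(P)=G(z)$ with $z=z(P)$. For $\kappa\ne0$,

$$\kappa D_a(P)=F_az^\kappa+1-F_a-\ell_a(P)^\kappa. \tag{4.1}$$

If $a>m$ and $F_a=1$, then $\ell_a<z$, so $D_a>0$ for every $\kappa$.

Assume that $f_m=f_n$. It remains to consider $a<m$ with $f_a>0$. By (A1), $0<F_a<1$. We have $\ell_a\le\ell_a(1)<1$ on $[0,1]$. The slope $(1-\delta^a)v_a/v_m$ of $\ell_a$ is smaller than the slope $1-\beta$ of $z$. Hence there is $\rho_a<1$ such that $\ell_a(P)\le\rho_a\max\{1,z\}$ for all $P\ge0$. For $\kappa>0$, (4.1) gives

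$$\kappa D_a(P)\ge\big(\min\{F_a,1-F_a\}-\rho_a^\kappa\big)\max\{1,z\}^\kappa .$$

For large $\kappa$ this is positive for all $P$ and all the ages in question, so Lemma 2.3 applies.

Assume now that $f_a=0$ for all $a<m$. It remains to consider $m<a\le n$ with $F_a>1$. The affine function $z-\ell_a$ is positive at $P=0$ and at $P=1$. Hence there are $Q_a>1$ and $\rho_a<1$ such that $\ell_a\le\rho_az$ on $[0,Q_a]$. For $\kappa=-l<0$, (4.1) becomes

$$lD_a(P)=(F_a-1)+\ell_a(P)^{-l}-F_az^{-l}.$$

Choose $l$ so large that $\rho_a^{-l}\ge F_a$ and $F_a\,z(Q_a)^{-l}\le F_a-1$ for all the ages in question. The first inequality gives $D_a>0$ on $(0,Q_a]$, and the second gives $D_a>0$ on $[Q_a,\infty)$. Lemma 2.3 applies again. Theorem 1.3 is proved. □

## 5 Proof of Theorem 1.4

Take $\kappa=0$ and $q=1$, and put $b=\delta^\tau$. Let $\langle\cdot\rangle$ denote the average, with weights $u_a(t)$, over the pairs $(t,a)$ in $\sum^T$ for which $f_a>0$. Let $\|\cdot\|$ be the corresponding mean square norm. By Lemma 2.1(c), the total weight tends to infinity with $T$. For such a pair write

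$$H=f_a/f(\tau),\qquad P=P_t,\qquad Y=(1+\varepsilon)HP,\qquad w=b+(1-b)Y .$$

We shall use the elementary inequalities

$$\frac{(s-1)^2}{\max\{1,s\}}\ge(\sqrt s-1)^2,\qquad \log s\le s-1-\frac{(s-1)^2}{2\max\{1,s\}}\qquad(s>0). \tag{5.1}$$

Since $z(P)\le\max\{1,P\}$,

$$\frac{g(P)}{1-\beta}=P-1+\frac{\beta(P-1)^2}{z(P)}\ge P-1+\beta(\sqrt P-1)^2 .$$

Thus (2.6) gives, as $T\to\infty$,

$$\langle H(P-1)\rangle+\beta\|\sqrt{HP}-\sqrt H\|^2\le o(1). \tag{5.2}$$

Next, $\ell_a(P)=\delta^{a-\tau}w$ and $\max\{1,w\}\le\max\{1,Y\}$. Since $f_a\le f(a)$, it follows from (3.2) and (5.1) that

$$\frac{\log\ell_a(P)}{1-b}\le H(P-1)+\varepsilon HP-\frac{1-b}2(\sqrt Y-1)^2 .$$

The terms of (2.7) with $f_a=0$ are nonpositive, so $\langle\log\ell_a(P)\rangle\ge-o(1)$. Put $X=\|\sqrt Y-1\|$ and $Z=\|\sqrt{HP}-\sqrt H\|$. Combining the last two inequalities with (5.2), we obtain

$$\frac{1-b}2X^2+\beta Z^2\le\varepsilon\langle HP\rangle+o(1)\le\varepsilon(1+X)^2+o(1).$$

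Since $\varepsilon\le(1-b)/8$, this implies $X\le1+o(1)$. Therefore

$$X^2\le\frac{8\varepsilon}{1-b}+o(1),\qquad Z^2\le\frac{4\varepsilon}\beta+o(1),\qquad \|\sqrt Y-\sqrt{HP}\|\le\varepsilon+o(1).$$

By the triangle inequality,

$$\limsup_{T\to\infty}\|\sqrt H-1\|\le(\sqrt8+2+1)\Big(\frac{\varepsilon}{\beta(1-b)}\Big)^{1/2}\le6\Big(\frac{\varepsilon}{\beta(1-b)}\Big)^{1/2}.$$

The harvests omitted from $\sum^T$ have finite total area and do not affect the limit. Theorem 1.4 is proved. □

## 6 The forest with several species

Consider the model of [3, 15]. The land is shared by $k$ species with distinct maturity ages $n_1,\dots,n_k$. A tree of species $i$ can be cut at any age $a\ge n_i$, and cleared land is replanted at once with any species.

Suppose that a unit area of species $i$ yields $h_i>0$ units of timber. Let the benefit at date $t$ be $\delta^tU(c_t)$, where $c_t$ is the total timber cut at that date. Benefits of this form are allowed in [15] when $U(0)$ is finite. They are not separable across species, so the convergence results of [3] do not cover them.

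Put $n=\max_in_i$, $\mathcal A=\{1,2,\dots\}$ and

$$f_a=\max\{h_i:\ n_i\le a\},$$

where the maximum of the empty set is $0$. Under (A1) exactly one species $i^*$ satisfies $n_{i^*}\le m$ and $h_{i^*}=f_m$, and for this species $n_{i^*}=m$.

**Theorem 6.1.** *Let $\{f_a\}$ and $U$ satisfy (A1), (A2) and the assumptions of Theorem 1.1 or of Theorem 1.3. Then every optimal program converges to an $m$-periodic program in which all the land carries species $i^*$ and every tree is cut at maturity.*

*Proof.* We first check Lemma 2.1 for this model, with the same definition of $\Lambda_s$. The proof of (2.3) is unchanged. Since $\{f_a\}$ is nondecreasing, cuttings with zero yield can be deleted from a sequence without lowering its value. Each remaining rotation of length $a$ can be made to yield $f_a$ by a suitable choice of species. Thus $\Lambda_s$ is again the supremum of what bare land can earn after date $s$.

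It may be impossible to cut all the land at once, but this becomes possible after $n$ periods without cutting. Hence (2.4) is replaced by

$$S\Lambda_s\le\sum_{t\ge s-n}\delta^tp_tc_t\qquad(s\ge n).$$

Taking date $n$ as the new origin, we may assume that all $\Lambda_s$ are finite. The estimate in the proof of (a) becomes $\lambda_s\le K_2\lambda_{s-n-m}^{1-1/\gamma}$ for $s\ge n+m$, and it again shows that $\{\lambda_s\}$ is bounded.

The proofs of (b) and (c) are unchanged. They also show that almost every replanted point which is cut at age $a$ yields exactly $f_a$. Therefore Lemma 2.2 and the proof of (1.1) apply, with $u_a(t)$ denoting the total area cut at age $a$.

It follows that all harvests, apart from a finite total area, are harvests of species $i^*$ at age $m$. Every tree is eventually cut, so the area under the other species tends to zero. The last part of the proof of Lemma 2.3 now gives convergence. Theorem 6.1 is proved. □

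For two species, $m$ is either the smaller or the larger maturity age, so the assumption of Theorem 1.3 always holds.

**Corollary 6.2.** *For two species, the conclusion of Theorem 6.1 holds for all maturity ages, yields, discount factors and utilities satisfying (A1) and (A2).*
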